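# The Price of Diminishing Regularization: Minimax Rates for Decentralized Bilevel Optimization without Lower-Level Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The DUET method of Qin et al. treats decentralized bilevel problems with a convex lower level by adding a quadratic regularizer of weight $\mu_t\propto t^{-p}$. Its progress is measured by a squared stationarity error $\Pi_t$ of the current regularized problem. We determine the best dimension-free worst-case rate for this metric among deterministic methods that follow the schedule. Such methods generate lower-level points by gradient steps or exact solves with regularization at least $\mu_t$. Their upper-level updates and messages are arbitrary, and they may do any fixed finite amount of local work per round.

Under the smoothness assumptions of DUET and a normalized starting point, the optimal rate after $T$ rounds on a fixed network is $T^{-\frac23(1-4p)}$ for $p\le1/4$, up to a factor $T^{o(1)}$. With bounded multipliers it is $\Theta(T^{-\frac23(1-2p)})$ for $p\le1/2$. Consequently, the exponents $2/7$ and $2/5$ stated for DUET are optimal for $\Pi_t+\mu_t^2$ among polynomial schedules. The loss is caused by the continual decay of $\mu_t$: freezing it on dyadic intervals and restarting raises these exponents to $2/5$ and $1/2$. The upper bounds use exact local solves.

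## 1 Introduction

In decentralized bilevel optimization (DBO), $m\ge2$ agents on a connected graph solve

$$\min_{x,\ y_i\in\mathcal S_i(x)}\ \frac1m\sum_{i=1}^m f_i(x,y_i),\qquad \mathcal S_i(x)=\arg\min_y g_i(x,y).$$

Agent $i$ knows its upper-level (UL) objective $f_i$ and its lower-level (LL) objective $g_i$, and communicates only with its neighbors. Without lower-level strong convexity (LLSC), the problem need not have a hypergradient.

Qin et al. [1] restore LLSC by a quadratic regularizer of weight $\mu_t=\bar\mu(t+1)^{-p}$. They assume no uniform bound on the LL solutions. For their method DUET they state

$$\min_{t\le T}\Pi_t=O\big(T^{-(1-5p-11\tau/4)}\big),$$

where $\tau>0$ is a small step-size parameter. With bounded multipliers, $5p$ becomes $3p$. Balancing against $\mu_T^2$ and letting $\tau\to0$ gives their rates $T^{-2/7}$ at $p=1/7$ and $T^{-2/5}$ at $p=1/5$.

These exponents come from the step sizes of one single-loop method. One might expect exact LL solves to improve them, since the only remaining difficulty would seem to be ill-conditioning. There is, however, a second difficulty. The objective moves while it is being minimized, and it moves faster far from the starting point. We show that this motion determines the optimal rate. Our contributions, all for deterministic schedule-following methods, are as follows.

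- **Minimax rates for polynomial schedules.** The optimal exponent is $\frac23(1-4p)$ in general and $\frac23(1-2p)$ with bounded multipliers. It never exceeds $2/3$, however slow the decay. On path graphs the dependence on the network size is also tight.
- **The limit of DUET's guarantees.** As $\tau\to0$, each exponent stated in [1] crosses the optimal one exactly at the value of $p$ chosen there. For smaller $p$ the stated rate cannot hold uniformly over the problem class. For larger $p$ it can be improved with exact local solves.
- **A dwell-time lower bound.** For an arbitrary nonincreasing schedule, worst-case stationarity requires the regularization to stay almost constant for many rounds. The proof uses one LL coordinate as a clock that keeps replacing the hard function.
- **Staircases are faster.** A piecewise constant schedule within a constant factor of $\mu_t$ gives the exponents $1-3p$ and $1-2p$. The first is optimal among schedules that are $O(t^{-p})$.

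## 2 Related Work

**1) Bilevel optimization without LLSC.** The sl-BAMM method [2] regularizes with the UL objective, which it assumes strongly convex in $y$. In that centralized setting, Dong et al. [3] reach the exponent $1-2p$, up to an arbitrarily small loss, with a polynomial schedule and bounded multipliers. Theorem 3 rules out the analogous rate for the quadratic regularizer of [1]. Ma et al. [4] study DBO with nonconvex lower levels. Chen, Xu and Zhang [5] prove hardness for the unregularized hyper-objective, which is a different criterion.

**2) Lower bounds.** We use the resisting oracle of Nemirovski and Yudin [6] and a variant of the zero-chain of Carmon et al. [7]. Splitting a chain between distant agents follows [8, 9].

For a fixed LL condition number $\kappa$, Chen, Ji and Zhang [10] prove that $\Omega(\kappa^{5/2}\varepsilon^{-2})$ first-order calls are needed to reach hypergradient norm $\varepsilon$. We borrow their amplification of $x$ through the LL solution. Their lower levels are quadratic, so their hyper-objectives are $O(\kappa^2)$-smooth. Our general bound needs smoothness of order $\kappa^3$. We obtain it from a multiscale chain, placed in $g$ scale by scale in the spirit of Whitney's extension [11].

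**3) Moving objectives.** Balancing a restart window against drift is familiar from Besbes, Gur and Zeevi [12]. Jia, Wang and Chen [13] prove local-regret lower bounds for online bilevel problems with an adversarial sequence of objectives. Here the problem is fixed, and only the prescribed regularization changes. We know of no earlier lower bound for this setting.

| Schedule | Result | General | Bounded multipliers |
|---|---|---|---|
| Polynomial | Stated for DUET [1], $\tau\to0$ | $1-5p$ | $1-3p$ |
| Polynomial | Optimal (Theorems 1, 3) | $\frac23(1-4p)$ | $\frac23(1-2p)$ |
| Staircase | Attained (Theorem 5) | $1-3p$ (optimal) | $1-2p$ |

*Table 1: Exponents of $1/T$ in $\min_{t\le T}\Pi_t$ on a fixed network.*

## 3 Schedule-Following Methods and a Restarted Algorithm

**1) Regularization and metric.** For $\mu\in(0,1/2]$, put $\kappa=(1-\mu)/\mu\ge1$ and

$$\psi^i_\mu(x,y)=\tfrac\mu2(\|x\|^2+\|y\|^2)+(1-\mu)g_i(x,y).$$

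Its minimizer $y^*_{i,\mu}(x)$ solves $\nabla_yg_i+y/\kappa=0$. The multiplier is $v^*_{i,\mu}(x)=[\nabla^2_{yy}\psi^i_\mu]^{-1}\nabla_yf_i$, evaluated at that minimizer. Let $\Phi^i_\mu(x)=f_i(x,y^*_{i,\mu}(x))$ and $\Phi_\mu=\frac1m\sum_i\Phi^i_\mu$. With $\bar x_t$ the average UL iterate, the metric of [1] is

$$\Pi_t=\|\nabla\Phi_{\mu_t}(\bar x_t)\|^2+\sum_i\Big(\|x_{i,t}-\bar x_t\|^2+\|y_{i,t}-y^*_{i,\mu_t}(x_{i,t})\|^2+\|v_{i,t}-v^*_{i,\mu_t}(x_{i,t})\|^2\Big).$$

A *schedule* is a nonincreasing sequence $\mu_t\in(0,1/2]$, with corresponding values $\kappa_t$. For $\bar\mu\le1/2$, the *polynomial* schedule is $\bar\mu(t+1)^{-p}$ and the *staircase* schedule is $\bar\mu2^{-p\lfloor\log_2(t+1)\rfloor}$.

**2) Methods.** Let $L$ be the smoothness constant of Section 4.

**Definition 1.** A *schedule-following method* is a deterministic algorithm, defined in every dimension, of the following form. In round $t$, each agent makes at most $N$ local oracle calls, chooses its iterate, and sends arbitrary messages to its neighbors. The number $N$ is arbitrary but independent of the dimension.

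A call has input $(x,y,\mu,\beta)$, where:

- $x$ is arbitrary, $\mu\in[\mu_t,1/2]$ and $\beta\in[0,1/L]$;
- $y$ is a convex combination of $0$ and LL points returned by earlier calls known to the agent.

The call returns the values and first two derivatives of $f_i,g_i$ at $(x,y)$. It also returns the LL points $y-\beta\nabla_y\psi^i_\mu(x,y)$ and $y^*_{i,\mu}(x)$.

DUET, started at $y=0$ and run with the constant $L$, is such a method. Its projection of $y$ onto a ball is a convex combination with $0$. So are its variants with other radii, inner loops, exact solves, or arbitrary updates of $x$ and $v$.

**3) Networks.** A network is *$D$-separated* if it contains two groups $I_0,I_1$ of equal size at least $m/4$ at graph distance at least $D$. Every network is $1$-separated. A path is $D$-separated with $D$ of the order of its diameter, which we denote by $\mathrm{diam}$.

**4) The algorithm.** Averaging over a spanning tree takes $H=2\,\mathrm{diam}$ rounds. Divide time into *phases* $S\le t+1<2S$, for $S=1,2,4,\dots$.

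> **Algorithm 1 (restarted hypergradient descent).** At the start of each phase, all agents set $x=0$. They then repeat the following step $n$ times, where $nH\le S$.
>
> 1. Each agent computes $\nabla\Phi^i_{\mu_t}(x)$ in the current round $t$.
> 2. The agents obtain the average $G$ of these vectors in $H$ rounds.
> 3. They set $x\leftarrow x-G/\ell$.
>
> In every round, agent $i$ reports $(x,y^*_{i,\mu_t}(x),v^*_{i,\mu_t}(x))$.

The parameters $n$ and $\ell$ are given in Appendix B. Two oracle calls per round suffice.

## 4 Theoretical Convergence Rate Analysis

We use the assumptions of [1], together with a normalization of the starting point.

**Assumption 1 (UL objectives).** Each $f_i$ is $C^2$, with $\|\nabla f_i\|,\|\nabla^2f_i\|\le L$ and $f_i(0,0)-\inf f_i\le L$.

**Assumption 2 (LL objectives).** Each $g_i$ is $C^2$ and convex in $y$. The maps $\nabla_yg_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ are $L$-Lipschitz. Each $\mathcal S_i(x)$ is nonempty, and $\mathcal S_i(0)$ contains a point of norm at most $L$.

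**Assumption 3 (Bounded multipliers).** $\|v^*_{i,\mu}(x)\|\le L$ for all $i$, $x$ and $\mu\in(0,1/2]$.

Let $\mathcal F_1$ be the class of instances, in all dimensions, that satisfy Assumptions 1–2. Let $\mathcal F_0$ be the subclass that also satisfies Assumption 3. For a given schedule and network, define

$$\mathcal R_j(T)=\inf_{\text{methods}}\ \sup_{\mathcal F_j}\ \min_{0\le t\le T}\Pi_t .$$

Throughout, $T\ge1$, the network is $D$-separated, and $L\ge L_0$ for an absolute constant $L_0\ge1$. Constants in the theorems depend only on $L$, the schedule parameters and $\eta$.

**Theorem 1 (General rate).** For the polynomial schedule with $0<p\le1/4$ and every $\eta\in(0,1)$,

$$c\,T^{-\eta}\min\Big\{1,\frac{D}{T^{1-4p}}\Big\}^{2/3}\le\mathcal R_1(T)\le C\min\Big\{1,\frac{\mathrm{diam}}{T^{1-4p}}\Big\}^{2/3}.$$

For $p>1/4$, we have $\mathcal R_1(T)\ge c$.

**Corollary 2.** On $\mathcal F_1$ and a fixed network, the best exponent for $\min_{t\le T}(\Pi_t+\mu_t^2)$ over all polynomial schedules is $2/7$, attained at $p=1/7$.

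**Theorem 3 (Rate with bounded multipliers).** For the polynomial schedule with $0<p\le1/2$,

$$c\min\Big\{1,\frac{D}{T^{1-2p}}\Big\}^{2/3}\le\mathcal R_0(T)\le C\min\Big\{1,\frac{\mathrm{diam}}{T^{1-2p}}\Big\}^{2/3}.$$

For $p>1/2$, we have $\mathcal R_0(T)\ge c$.

**Corollary 4.** On $\mathcal F_0$ and a fixed network, the best exponent for $\min_{t\le T}(\Pi_t+\mu_t^2)$ over all polynomial schedules is $2/5$, attained at $p=1/5$.

**Theorem 5 (Staircase schedules).** For the staircase schedule, $j\in\{0,1\}$ and $0<p<1/(2+j)$,

$$\mathcal R_j(T)\le C\,\mathrm{diam}\cdot T^{-(1-(2+j)p)}.$$

Conversely, for $0<p<1/3$, every schedule with $\mu_t\le A(t+1)^{-p}$ and every $\eta\in(0,1)$,

$$\mathcal R_1(T)\ge c\,T^{-\eta}\min\{1,D\,T^{-(1-3p)}\}.$$

The upper bounds are attained by Algorithm 1. For $\Pi_t+\mu_t^2$, the staircase gives the exponent $2/5$ on $\mathcal F_1$ at $p=1/5$, and $1/2$ on $\mathcal F_0$ at $p=1/4$. All the lower bounds follow from one lemma.

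**Lemma 1 (Dwell time).** Fix $j\in\{0,1\}$ and $\eta\in(0,1)$. There are $c_0,\varepsilon_0>0$, depending only on $\eta$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and suppose that for every $\kappa\in[1,\kappa_T]$,

$$\#\{t\le T:|\kappa_t^{2-j}-\kappa^{2-j}|\le3\varepsilon\}\le c_0D\cdot\begin{cases}\varepsilon^{-2},&j=0,\\(\kappa^3/\varepsilon^2)^{1-\eta},&j=1.\end{cases}\tag{1}$$

Then every schedule-following method has an instance in $\mathcal F_j$ on which $\|\nabla\Phi_{\mu_t}(\bar x_t)\|\ge c_0\varepsilon$ for all $t\le T$.

The proofs are in the appendices. We add two remarks.

- **Why $2/3$ appears.** Take $j=1$. A ramp of slope $\varepsilon$ forces the iterate to travel a distance $1/\varepsilon$. There, a change of order $\varepsilon$ in $\kappa$ moves the LL solution by a constant, which is enough to replace the hard function. Solving one hard function takes about $\kappa^3/\varepsilon^2$ rounds. A polynomial schedule allows only about $\varepsilon T/\kappa$ rounds. Hence $T\gtrsim\kappa^4/\varepsilon^3$.
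- **Consequences for DUET.** The exponent stated in [1] is $1-(3+2j)p-11\tau/4$. It exceeds the optimal one when $(5+2j)p+33\tau/4<1$. In that range, the stated bounds cannot hold with constants that are uniform over $\mathcal F_j$. The proof in [1] treats the drift terms of its descent lemma as summable. These terms contain $\|y^*_{i,\mu_t}\|$, which the assumptions do not bound.

**Discussions.** The results concern the moving metric $\Pi_t$. The sum $\Pi_t+\mu_t^2$ is the quantity balanced in [1], but it controls the KKT residual only under further boundedness conditions. We make no claim about that residual.

The hard instances have high dimension, depend on $T$, and have large LL solutions far from the starting point. The last feature is necessary. If $y^*_{i,\mu}(x)$ is uniformly bounded, Algorithm 1 attains the staircase rates with a polynomial schedule as well (Step 1 of Appendix B).

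We do not treat randomized methods, and we do not show that a single-loop method attains the upper bounds. The factor $T^{-\eta}$ remains in the bounds for $\mathcal F_1$. The staircase rate on $\mathcal F_0$ is only an upper bound.

## 5 A Pedagogical Example

One could read the constants in [1] as depending on the whole instance. A scalar example shows that this does not rescue the stated rates for small $p$.

Give every agent $f(x,y)=F(x)$, where $F'(x)=-(1+x^2)^{-(1+\eta)/2}$, and

$$g(x,y)=y\operatorname{arsinh}y-\sqrt{1+y^2}-xy.$$

This instance lies in $\mathcal F_0$ for a suitable $L$. Start DUET at zero, with each tracker equal to the local direction. Then $v_t=0$, the agents agree, and $x_{t+1}=x_t+\alpha_t|F'(x_t)|$.

The step sizes of [1] satisfy $\alpha_t\ge c(t+1)^{-a}$ with $a=(3+2j)p+7\tau/4$. Assume $(5+2j)p+7\tau/4<1$, which is equivalent to $(1-a)/2>p$. Since $x_t$ increases, $x_t\ge|F'(x_t)|\sum_{s<t}\alpha_s$. Thus $x_t\ge ct^{(1-a)/(2+\eta)}$ for large $t$.

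The equation $y/\kappa+\operatorname{arsinh}y=x$ gives

$$y^*_{\mu_t}(x_t)\ge\min\{\kappa_tx_t/2,\ \sinh(x_t/2)\}\ge ct^{p+(1-a)/(2+\eta)}.$$

DUET projects $y_t$ onto a ball of radius $O(\mu_t^{-2})=O(t^{2p})$. For small $\eta$, the LL error therefore diverges. Since also $\Pi_t\ge F'(x_t)^2>0$ for every $t$, we get $\inf_t\Pi_t>0$.

This particular failure comes from the projection radius. The lower bounds of Section 4 hold for every choice of radius.

## 6 Conclusion

Among deterministic methods that follow a polynomially diminishing quadratic regularizer, the exponents $2/7$ and $2/5$ for $\Pi_t+\mu_t^2$ cannot be improved on the classes considered here. More local computation does not help, but holding the regularization fixed in stages does. The optimal rate with only a constant number of gradient and Hessian-vector evaluations per round remains open.

## A Notation

Derivative tensors carry the operator norm. In Steps 2–4 below, $C$ and $O(\cdot)$ denote absolute constants. We fix four $C^\infty$ functions, each constant on both sides outside $[-5,5]$.

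| Function | Properties |
|---|---|
| $\sigma$ | $0$ on $(-\infty,0]$, $1$ on $[1,\infty)$, and $0\le\sigma'\le2$ |
| $\theta$ | even, values in $[0,1]$, $0$ on $[-2,2]$, $1$ outside $(-3,3)$, slope in $[-2,2]$ |
| $\chi$ | odd, nondecreasing, values in $[-2,2]$, $0$ on $[-1,1]$, and $\chi'\ge1$ on $[2,3]$ |
| $\phi$ | odd, nondecreasing, values in $[-4,4]$, and $\phi(u)=u$ on $[-3,3]$ |

A pair $(q_0,q_1)$ of functions on $\mathbb R^n$ is *alternating* if the following holds whenever $h\not\equiv a\pmod2$. On the set $\{|\zeta_h|,\dots,|\zeta_n|<1\}$, the function $q_a$ does not depend on $\zeta_h,\dots,\zeta_n$.

## B Proof of Main Results

Step 1 proves the upper bounds, Steps 2–5 prove Lemma 1, and Step 6 derives the lower bounds. Lemmas 2–4 are in Appendix C.

**Step 1: Upper-bounding the descent of Algorithm 1.**

In a phase of length $S$ we have $\kappa_t\asymp S^p$. By Lemma 2, every objective in the phase is $\ell$-smooth for $\ell=CS^{(2+j)p}$. Let $t_r,x_r,G_r$, for $0\le r<n$, be the rounds, points and hypergradients of the steps. Put $\bar G^2=\frac1n\sum_r\|G_r\|^2$. Since $x_0=0$, we have $\|x_r\|\le n\bar G/\ell$.

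Each step lowers the current objective by at least $\|G_r\|^2/(2\ell)$. By Lemma 2, the initial gap is at most $\Delta=L+L^2$. The changes of objective add at most $E(1+\max_r\|x_r\|)$ in total, where $E=CS^{(j-1)p}(\kappa_{t_{n-1}}-\kappa_{t_0})$. Hence

$$\frac{n\bar G^2}{2\ell}\le\Delta+E+\frac{En\bar G}{\ell},\qquad\text{so}\qquad \min_r\Pi_{t_r}\le\bar G^2\le\frac{4\ell(\Delta+E)}n+4E^2.$$

For the polynomial schedule, $E\le CnHS^{jp-1}$. Set

$$\varepsilon^3=HS^{-(1-(2+2j)p)},\qquad n=\lceil S^{(2+j)p}/\varepsilon^2\rceil .$$

If $\varepsilon\le1/2$, then $nH\le2\varepsilon S^{1-jp}\le S$ and $E\le C\varepsilon$. Thus $\bar G^2\le C\varepsilon^2$. Otherwise take $n=0$ and use $\Pi_0\le C$.

For the staircase, $E=0$. Taking $n=\lfloor S/H\rfloor$ gives $\bar G^2\le C\ell H/S$ when $S\ge H$. If $S<H$, use $\Pi_0\le C$ again.

The last complete phase has $S\ge T/4$, which proves all the upper bounds.

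If $y^*_{i,\mu}(x)$ is uniformly bounded, the derivative formula in Lemma 2 bounds the total drift in a phase by a constant. The choice $n=\lfloor S/H\rfloor$ then also works for the polynomial schedule.

**Step 2: Building the clock.**

Assume $\varepsilon\le1/6$. Let $\bar\kappa_k=(1+k\varepsilon)^{1/(2-j)}$ for $k\ge-3$. There is one *block* for each $k\ge0$ with $\bar\kappa_k\le\kappa_T$. The variables are

$$x=(\xi,(x_k)_k),\qquad y=(w,(z_k,s_k)_k),$$

where $\xi,w,s_k\in\mathbb R$ and $x_k,z_k\in\mathbb R^d$. We call $w$ the *clock*.

Put $\nu=1/(2\kappa_T)$, and define $W$ by $W(0)=0$ and $W'(w)=\nu w+\arctan(\varepsilon w)/(2\varepsilon)$. Let $Y(\kappa)$ solve

$$Y/\kappa+\nu Y+\tfrac12\arctan Y=1.$$

The function $Y$ is increasing. For $\kappa\le1/\nu$, this equation and its derivative give

$$\frac\kappa{10}\le Y\le\kappa,\qquad Y'=\frac{Y/\kappa^2}{1/\kappa+\nu+1/(2+2Y^2)}\in\Big[\frac1{50},1\Big].$$

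The points $w_h=Y(\bar\kappa_h)/\varepsilon$ therefore satisfy $w_h/\bar\kappa_h+W'(w_h)=1/\varepsilon$. In the range used below, their spacing is of order $\bar\kappa_h^{j-1}$.

Choose smooth gates $\Gamma_k:\mathbb R\to[0,1]$ that equal $1$ on $[w_{k-1},w_{k+2}]$, have compact support in $(w_{k-2},w_{k+3})$, and satisfy $|\Gamma_k^{(r)}|\le C\bar\kappa_k^{r(1-j)}$ for $r\le3$. At most five supports overlap at any point.

**Step 3: Defining the instance and checking the assumptions.**

Block $k$ has a chain length $n_k$ and a $d\times n_k$ matrix $U_k$ with orthonormal columns. In this block, one group receives the parity $a=0$ and the other receives $a=1$. Step 5 fixes the matrices and the parities. Write $\bar\kappa=\bar\kappa_k$ and $\zeta=U_k^\top z_k/\delta$.

*Case $j=0$.* Take $q_a$ from Lemma 3 with $n_k=\lfloor\varepsilon^{-2}\rfloor$, and set

$$\delta=\varepsilon/\bar\kappa,\qquad F_k=\delta^2q_a(\zeta),\qquad\Psi_k=0.$$

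Then $\|\nabla^rF_k\|\le C\bar\kappa^{r-2}$ for $r\le2$. The same bounds hold for $\Gamma_kF_k$.

*Case $j=1$.* Take $q_{a,l}$ and $n_k$ from Lemma 4 with $J=\lfloor\log_R(\bar\kappa^3/\varepsilon^2)\rfloor$. Let $q_a^{\rm lo}$ be the sum of the $q_{a,l}$ with $R^l\le\bar\kappa$, and let $q_a^{\rm hi}=q_a-q_a^{\rm lo}$. Set $\delta=\varepsilon/\bar\kappa^2$ and

$$F_k=\phi(s_k)+\frac{\bar\kappa\delta^2}2q_a^{\rm hi}(\zeta),\qquad\Psi_k=-\delta^3\sum_{R^l\le\bar\kappa}R^l\,\phi\Big(\frac{s_k}{\delta R^l}\Big)q_{a,l}(\zeta).$$

We have $\bar\kappa\delta^2R^J\le1$, $J+1\le4\bar\kappa/\varepsilon$ and $\|\nabla^2q_a^{\rm hi}\|\le2/\bar\kappa$. So $F_k$ and its first two derivatives are bounded by $C$. The $r$-th derivative of the $l$-th term of $\Psi_k$ is at most $C\delta^{3-r}R^{l(2-r)}$. Summing over $l$ gives

$$|\Psi_k|\le\frac{C\varepsilon^3}{\bar\kappa^4},\qquad\|\nabla\Psi_k\|\le\frac{C\varepsilon^2}{\bar\kappa^3},\qquad\|\nabla^2\Psi_k\|\le\frac{C\varepsilon}{\bar\kappa},\qquad\|\nabla^3\Psi_k\|\le C.\tag{2}$$

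In both cases, agents outside $I_0\cup I_1$ receive $F_k=\Psi_k=0$. Let the absolute constant $C_0$ bound $|\sum_k\Gamma_kF_k|$, and put $\rho(u)=2(1+2C_0)\log(1+e^{2-u})$. Define

$$f_i=\rho(\varepsilon\xi)+\sigma(\varepsilon\xi-1)\sum_k\Gamma_k(w)F_k,$$

$$g_i=W(w)-\frac{\sigma(\varepsilon\xi)}\varepsilon\,w+\sum_k\Big(\frac{\|z_k\|^2+s_k^2}{2\bar\kappa_k}-\langle x_k,z_k\rangle+\Gamma_k(w)\Psi_k\Big).$$

Assumption 1 and the Lipschitz conditions of Assumption 2 follow from the bounds above and the bounded overlap of the gates.

For convexity, take a direction with clock component $h_0$ and block components $h_k$. By (2), the Hessian of $\Gamma_k\Psi_k$ contributes at most

$$C\varepsilon\big(h_0^2/\bar\kappa_k^2+\|h_k\|^2/\bar\kappa_k\big)$$

in absolute value. On the support of $\Gamma_k$ we have $W''\ge1/(10\bar\kappa_k^2)$. For small $\varepsilon$, therefore, $\nabla^2_{yy}g_i\succeq(\nu/2)I$, and LL solutions exist. Also $\nabla_yg_i(0,0)=0$, so $0\in\mathcal S_i(0)$. Appending an unused LL coordinate removes strong convexity, if desired.

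For $j=0$ we check Assumption 3. If $\nabla_yf_i\ne0$ at the regularized minimizer, then $\varepsilon\xi>1$, and hence $w=Y(\kappa)/\varepsilon$. Every gate supported there has $\kappa<\bar\kappa_{k+3}\le2\bar\kappa_k$. Thus $\|\nabla_yf_i\|\le C/\kappa\le2C\mu$, and $\|v^*_{i,\mu}\|\le2C$.

The instance therefore belongs to $\mathcal F_j$. The bounds in this step remain valid if some columns of $U_k$, or some gates, are replaced by zero. We call the result a *truncation*.

**Step 4: Controlling the clock and the hypergradient.**

On the hyperplane $w=w_h$,

$$\frac{\partial_w\psi^i_\mu}{1-\mu}=w_h\Big(\frac1\kappa-\frac1{\bar\kappa_h}\Big)+\frac{1-\sigma(\varepsilon\xi)}\varepsilon+\sum_k\Gamma_k'\Psi_k.$$

For $j=0$, the last term vanishes. For $j=1$, it is $O(\varepsilon^3/\bar\kappa_h^4)$, while the first term has size at least $1/(20\bar\kappa_h)$ when $\kappa\notin(\bar\kappa_{h-1},\bar\kappa_{h+1})$. So the expression is positive if $\kappa\le\bar\kappa_{h-1}$. It is negative if $\kappa\ge\bar\kappa_{h+1}$ and $\varepsilon\xi\ge1$.

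With the other variables fixed, $\partial_w\psi^i_\mu$ is increasing in $w$. Moreover, $w-\beta\partial_w\psi^i_\mu$ is nondecreasing in $w$, because $\beta\le1/L$. We obtain two facts, which also hold for truncations.

- **(C1)** While $\kappa_t\le\bar\kappa_{k-3}$, all queried and returned LL points have $w\le w_{k-2}$. They lie outside the support of $\Gamma_k$.
- **(C2)** If $\varepsilon\xi\ge1$ and $\kappa\in[\bar\kappa_k,\bar\kappa_{k+1}]$, the minimizer has $w\in(w_{k-1},w_{k+2})$. There $\Gamma_k=1$.

*Claim.* If $\kappa\in[\bar\kappa_k,\bar\kappa_{k+1}]$ and $x_k$ is orthogonal to the last column of $U_k$, then $\|\nabla\Phi_\mu(x)\|\ge c\varepsilon$, where $c>0$ depends only on $\eta$.

If $\varepsilon\xi<1$, then $\Phi^i_\mu=\rho(\varepsilon\xi)$. If $1<\varepsilon\xi\le2$, the LL minimizer is locally independent of $\xi$. In both cases, and at $\varepsilon\xi=1$ by continuity,

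$$\partial_\xi\Phi^i_\mu\le\varepsilon\big(\rho'(\varepsilon\xi)+2C_0\big)\le-\varepsilon.$$

Now let $\varepsilon\xi>2$. By (C2), the optimality equations for $(z_k,s_k)$ decouple from the others. Thus $\nabla_{x_k}\Phi^i_\mu$ is the gradient of $F_k(z_k(x_k),s_k(x_k))$. Put

$$\hat\kappa=(1/\kappa+1/\bar\kappa)^{-1}\in[\bar\kappa/2,\bar\kappa],\qquad\zeta^\circ=\hat\kappa\,U_k^\top x_k/\delta.$$

The last coordinate of $\zeta^\circ$ is zero.

For $j=0$, we have $z_k=\hat\kappa x_k$. Hence $\nabla_{x_k}\Phi^i_\mu=\hat\kappa\delta\,U_k\nabla q_a(\zeta^\circ)$, with $\hat\kappa\delta\ge\varepsilon/2$.

For $j=1$, (2) gives $|s_k|=\hat\kappa|\partial_{s_k}\Psi_k|\le C\varepsilon\delta<\delta$. All occurrences of $\phi$ that involve $s_k$ are then in their linear range, so $\Psi_k=-\delta^2s_kq_a^{\rm lo}(\zeta)$ locally. The optimality equations give

$$s_k=\hat\kappa\delta^2q_a^{\rm lo}(\zeta),\qquad\zeta=\zeta^\circ+B(\zeta),\qquad B=(\hat\kappa\delta)^2q_a^{\rm lo}\nabla q_a^{\rm lo}.$$

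Lemma 4 yields $|q_a^{\rm lo}|\le2\bar\kappa$, $\|\nabla q_a^{\rm lo}\|\le2\sqrt{\bar\kappa}$ and $\|\nabla^2q_a^{\rm lo}\|\le2$. Therefore $\|B\|\le4\varepsilon^2$ and $\|\nabla B\|\le8\varepsilon^2/\bar\kappa$. The matrix $\nabla B$ is symmetric. Differentiation gives

$$\nabla_{x_k}\Phi^i_\mu=\frac{\varepsilon\hat\kappa}{2\bar\kappa}\,U_k(I-\nabla B)^{-1}\Big[\nabla q_a(\zeta)+\Big(\frac{2\hat\kappa}{\bar\kappa}-1\Big)\nabla q_a^{\rm lo}(\zeta)\Big].$$

Here $0\le2\hat\kappa/\bar\kappa-1\le2\varepsilon/\bar\kappa$, $\|\nabla q_a\|\le J+1\le4\bar\kappa/\varepsilon$ and $\|\nabla^2q_a\|\le2$. Consequently,

$$\nabla_{x_k}\Phi^i_\mu=\frac{\varepsilon\hat\kappa}{2\bar\kappa}\,U_k\big[\nabla q_a(\zeta^\circ)+O(\varepsilon)\big].$$

In either case, average over the agents. The two groups have equal weights of at least $1/4$ and opposite parities. The other agents contribute zero to this block. Lemmas 3 and 4 bound $\|\nabla q_0(\zeta^\circ)+\nabla q_1(\zeta^\circ)\|$ from below, which proves the claim for small $\varepsilon_0$.

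**Step 5: Choosing the hidden directions.**

Divide the rounds into *epochs* of $D$ consecutive rounds. In epoch $e$, call $I_{e\bmod2}$ *active* and the other group *passive*. Let $e_k$ be the first epoch containing a round with $\kappa_t>\bar\kappa_{k-3}$.

Column $h$ of $U_k$ will be chosen in epoch $e_k+h-1$. Assign the parities in block $k$ so that the group active in that epoch has $a\equiv h\pmod2$.

We simulate the method and record the $x_k$- and $z_k$-components of all queries and of all averages $\bar x_t$. Each call is answered by a truncation in which the unchosen columns, and the gates with $e_k>e$, are zero. Each epoch has three parts.

1. Determine and answer all calls of the passive group. By $D$-separation, they do not depend on answers given to the active group in this epoch. Agents outside the groups have known functions.
2. Choose each column due in this epoch as a unit vector orthogonal to the earlier columns and to all recorded vectors of its block.
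3. Complete the epoch.

After round $T$, choose any remaining columns in the same way. This is possible if $d\ge(2mN+1)(T+1)+\max_kn_k$.

We check that every answer agrees with the final instance. A block with $e_k>e$ is invisible by (C1). Consider a block in which column $h$ is due.

- A passive query is orthogonal to the columns from $h$ onward, and its parity differs from $h$.
- An active query is orthogonal to the columns from $h+1$ onward, and its parity differs from $h+1$.

By alternation, the truncation and the final instance agree near the query. They therefore return the same derivatives and the same gradient step.

For an exact solve, the optimality equation of the truncation puts $z_k$ in the span of $x_k$ and the retained columns. This vector is again orthogonal to the omitted columns, and (C1) again handles the omitted gates. So the two instances agree near the truncated minimizer. By convexity, it is also the true minimizer.

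Finally, fix $t\le T$ and choose $k$ with $\kappa_t\in[\bar\kappa_k,\bar\kappa_{k+1})$. Apply (1) at $\kappa=\bar\kappa_k$. The number of epochs from $e_k$ through the epoch of $t$ is at most $2$ plus $1/D$ times the right side of (1).

We have $n_k\ge\varepsilon^{-2}/2$ for $j=0$, and $n_k\ge(\bar\kappa_k^3/\varepsilon^2)^{1-\eta}/R$ for $j=1$. For small $c_0$ and $\varepsilon_0$, this number of epochs is therefore less than $n_k$. The last column of $U_k$ is then chosen after $\bar x_t$ is recorded. The claim in Step 4 proves Lemma 1. ∎

**Step 6: Proof of the theorems.**

For the polynomial schedule, $t+1=(\bar\mu(1+\kappa_t))^{1/p}$. The window in (1) is an interval of length $O(\varepsilon\kappa^{j-1})$ inside $[\kappa/2,2\kappa]$. It contains at most $1+C\varepsilon\kappa^{1/p-2+j}$ of the values $\kappa_t$. Also $\kappa\le\kappa_T\le CT^p$.

For $j=0$, condition (1) holds if $\varepsilon$ is small and $\varepsilon^3\kappa^{1/p-2}\le cD$. Take $\varepsilon^3=c\min\{1,DT^{-(1-2p)}\}$ when $p\le1/2$, and a constant $\varepsilon$ otherwise. This proves Theorem 3.

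For $j=1$, use Lemma 1 with parameter $\eta'$. It suffices that $\varepsilon$ is small and $\varepsilon^{3-2\eta'}\kappa^{1/p-4+3\eta'}\le cD$. For $p\le1/4$, put $X=\min\{1,DT^{-(1-4p)}\}\ge1/T$, and take

$$\eta'=\eta/3,\qquad\varepsilon^{3-2\eta'}=cXT^{-\eta'}.$$

Then $\varepsilon^2\ge cX^{2/3}T^{-\eta}$. For $p>1/4$, choose $\eta'$ with $1/p-4+3\eta'\le0$ and a constant $\varepsilon$. This proves Theorem 1.

If $\mu_t\le A(t+1)^{-p}$, the window contains at most $C\min\{\kappa^{1/p},T\}$ rounds. For $p<1/3$, condition (1) then holds with

$$\eta'=\eta/4,\qquad\varepsilon^{2(1-\eta')}=cXT^{-\eta'},\qquad X=\min\{1,DT^{-(1-3p)}\}.$$

This gives $\varepsilon^2\ge cXT^{-\eta}$ and completes Theorem 5.

For the corollaries, note that $\mu_t\ge\mu_T$ for $t\le T$. The good iterate of Step 1 lies in a phase where $\mu_t=O(T^{-p})$. The optimal exponent is thus the maximum over $p$ of $\min\{2p,\frac23(1-(2+2j)p)\}$. This maximum equals $2/(5+2j)$ and occurs at $p=1/(5+2j)$. ∎

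## C Supporting Lemmas

**Lemma 2 (Sensitivity).** On $\mathcal F_j$, the function $\Phi^i_\mu$ is $C\kappa^{2+j}$-smooth, where $C$ depends only on $L$. Moreover,

$$\Phi^i_\mu(0)-\inf f_i\le L+L^2,\qquad|\partial_\kappa\Phi^i_\mu(x)|\le L^2\kappa^{j-1}(1+\|x\|).$$

*Proof.* Drop the index $i$. Put $M=\nabla^2_{yy}g+I/\kappa$ and $\hat v=M^{-1}\nabla_yf=(1-\mu)v^*$. Then $\|M^{-1}\|\le\kappa$ and $\|\hat v\|\le L\kappa^j$. Implicit differentiation gives

$$\|\partial_xy^*\|\le L\kappa,\qquad\nabla\Phi=\nabla_xf-\nabla^2_{xy}g\,\hat v,\qquad\partial_\kappa\Phi=\kappa^{-2}\langle\hat v,y^*\rangle.$$

Comparing the regularized objective at $y^*(0)$ and at a point of $\mathcal S(0)$ gives $\|y^*(0)\|\le L$. Thus $\|y^*(x)\|\le L+L\kappa\|x\|$, and both displayed bounds follow.

Subtracting the equations $M\hat v=\nabla_yf$ at two points shows that $\hat v$ has Lipschitz constant at most $\kappa(L+L^2\kappa^j)\cdot2L\kappa$. This proves the smoothness bound. ∎

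For $\omega\in\{0,1\}$, define the *link*

$$\Lambda_\omega(u,u')=\omega\,\theta(u)\phi(u')+9\chi(u).$$

Since $|\theta'|\le2\chi'$, it is nondecreasing in both arguments. Also $|\Lambda_\omega|\le22$. For parity $a$, coordinate $h$ has weight $\omega_h=1$ if $h\equiv a\pmod2$, and $\omega_h=0$ otherwise.

**Lemma 3 (Flat chain).** For every $n$ there is a smooth alternating pair on $\mathbb R^n$ with

$$|q_a|\le Cn,\qquad\|\nabla q_a\|\le C\sqrt n,\qquad\|\nabla^2q_a\|\le C,$$

such that $\|\nabla q_0+\nabla q_1\|\ge1$ whenever $\zeta_n=0$.

*Proof.* Take $q_a=\omega_1\phi(\zeta_1)+\sum_{h\ge2}\Lambda_{\omega_h}(\zeta_{h-1},\zeta_h)$. The partial derivatives are bounded and the Hessian is tridiagonal with bounded entries, which gives the three bounds.

On $(-1,1)$, the functions $\theta$ and $\chi$ vanish. The factor $\phi(\zeta_h)$ is multiplied by $\omega_h$, and also by $\theta(\zeta_{h-1})$ when $h\ge2$. This proves alternation.

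Let $h$ be the first index with $|\zeta_h|\le3$. Then $\partial_hq_a\ge\omega_h$, and the two weights sum to one. ∎

**Lemma 4 (Multiscale chain).** For every $\eta\in(0,1)$ there are $R\ge2$ and $\gamma>0$ with the following property. For every $J\ge0$ there are $n\ge R^{(1-\eta)J}$ and smooth alternating pairs $(q_{0,l},q_{1,l})$ on $\mathbb R^n$, for $0\le l\le J$, such that:

1. $\|\nabla^rq_{a,l}\|\le R^{l(1-r)}$ for $0\le r\le3$;
2. the sums $q_a=\sum_lq_{a,l}$ satisfy $\|\nabla q_0+\nabla q_1\|\ge\gamma$ whenever $\zeta_n=0$.

*Proof.* Choose an integer $K\ge2$ with $K\ge(60K)^{1-\eta}$, and put $R=60K$.

*Construction.* A tree of level $0$ has one coordinate $u$ and the function $Q_0=\omega\phi(u)$. A tree of level $l\ge1$ has the ordered coordinates

$$(u^{(1)},b_1,\dots,u^{(K)},b_K).$$

Each $u^{(k)}$ is a tree of level $l-1$, and each $b_k$ is a single coordinate of level $l$. Let $o_k$ be the last coordinate of $u^{(k)}$. With the convention $\theta(b_0)=1$, define

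$$\pi_k=\theta(b_{k-1})\prod_{i=k}^K(1-\theta(b_i)),$$

$$Q_l=\sum_{k=1}^K\pi_k\Big[Q_{l-1}(u^{(k)})+R^{l-1}\Lambda_\omega(o_k,b_k)\Big]+105R^{l-1}\sum_{k=1}^K\chi(b_k).$$

Each $\omega$ is the weight of the coordinate inside $\phi$, determined by its position in the full tree of level $J$. That tree has $n\ge K^J\ge R^{(1-\eta)J}$ coordinates. Rescale them by $\zeta_h=R^{l(h)}u_h$, where $l(h)$ is the level of coordinate $h$.

The gates telescope to $\sum_k\pi_k=1-\theta(b_K)\le1$. By induction $|Q_l|\le4R^l$, since each bracket is at most $26R^{l-1}$ in absolute value and $26+210K\le4R$.

*Gradient lower bound.* The vector $(\pi_k)_k$ is affine in $\theta(b_i)$. It is nonnegative with sum at most one at both endpoints. Hence

$$\sum_k|\partial_{b_i}\pi_k|\le2|\theta'(b_i)|\le4\chi'(b_i).$$

Since $4\cdot26=104$, it follows that

$$\partial_{b_i}Q_l\ge R^{l-1}\big[\chi'(b_i)+\pi_i\,\omega\,\theta(o_i)\phi'(b_i)\big].\tag{3}$$

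We claim the following. If the last coordinate of a tree has absolute value at most $3$, then some index $h$, independent of the weights, satisfies $\partial_{u_h}Q_l\ge\omega_hR^{l(h)-1}$.

This is clear for $l=0$. For $l\ge1$, if some $|b_i|$ lies in $[2,3]$, use (3). Otherwise every $\theta(b_i)$ is $0$ or $1$, and $\theta(b_K)=0$. So some $k$ has $\pi_k=1$ and $|b_k|<2$. If $|o_k|>3$, use (3) at $b_k$. If $|o_k|\le3$, apply induction to $u^{(k)}$ and use the monotonicity of the link. This proves the claim.

In the variables $\zeta$, the claim says $\partial_hQ_J\ge\omega_h/R$. The sum over the two parities therefore has gradient norm at least $1/R$.

*Decomposition by scale.* Write $Q_l=\sum_{l'\le l}Q_{l,l'}$, where $Q_{0,0}=Q_0$ and

$$Q_{l,l}=R^{l-1}\sum_k\big[\pi_k\Lambda_\omega(o_k,b_k)+105\chi(b_k)\big],\qquad Q_{l,l'}=\sum_k\pi_kQ_{l-1,l'}(u^{(k)})\quad(l'<l).$$

For a function $P$, a point $\zeta$ and a direction $e$ with $\|e\|\le1$, put

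$$[P]_l=\sum_{r=0}^3\frac{R^{lr}}{r!}\,|\partial_e^rP(\zeta)|.$$

By Leibniz's rule, $[PP']_l\le[P]_l[P']_l$.

The piece $Q_{l,l}$ depends on at most $2K$ coordinates, whose scales are $R^{l-1}$ and $R^l$. Thus $[Q_{l,l}]_l\le C_KR^l$. The gates of a level $l''>l$ vary on the scale $R^{l''}$, so they satisfy $\sum_k[\pi_k]_l\le1+C_KR^{l-l''}$. Taking suprema over points, directions and weights, and iterating, gives

$$[Q_{J,l}]_l\le C_KR^l\prod_{l''>l}\big(1+C_KR^{l-l''}\big)\le C_K'R^l.$$

The norm of a symmetric tensor on Euclidean space is attained on the diagonal. So $q_{a,l}=Q_{J,l}/(6C_K')$ satisfies both conclusions, with $\gamma=1/(6RC_K')$.

*Alternation.* Each $Q_{J,l}$ is a linear combination of products of the factors $\theta(u_h)$, $1-\theta(u_h)$, $\chi(u_h)$ and $\omega_h\phi(u_h)$. The first three are constant when $|\zeta_h|<1$.

Every product containing $\phi(u_h)$ with $h\ge2$ also contains $\theta(u_{h-1})$. For a coordinate $b_k$, this factor is in its link. A coordinate of level $0$, other than the first, begins a subtree $u^{(k)}$ with $k\ge2$. Its predecessor is then $b_{k-1}$, and $\pi_k$ supplies the factor. Alternation now follows as in Lemma 3. ∎
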